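\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Unified Complexity Proof for Alternating Gradient Projection on Nonconvex-Concave and Convex-Nonconcave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Zhang, Xu and Lan showed that the alternating gradient projection (AGP) algorithm reaches an $\eps$-stationary point of a smooth minimax problem within $\Oh(\eps^{-2})$ iterations in the nonconvex-strongly concave and strongly convex-nonconcave settings, and within $\Oh(\eps^{-4})$ iterations in the nonconvex-concave and convex-nonconcave settings. We derive all four bounds from one elementary lemma about projected gradient ascent on a moving concave function. The proof needs no co-coercivity, no smoothness of the value function and no continuity of the best response. It covers every parameter choice allowed in the original theorems. It also recovers their explicit bounds, after a necessary correction of the starting index and of additive constants. The same lemma gives the rates of the block-wise nonsmooth version of the algorithm.
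\end{abstract}

\section{Introduction}

Let $\X\subseteq\mathbb{R}^n$ and $\Y\subseteq\mathbb{R}^m$ be nonempty compact convex sets, and let $f$ be smooth on $\X\times\Y$. This paper concerns the computation of stationary points of
\begin{equation}\label{P}
\min_{x\in\X}\max_{y\in\Y} f(x,y)\tag{P}
\end{equation}
when $f$ is concave in $y$ or convex in $x$, but not necessarily both.

For nonconvex-concave problems, nested-loop methods find an $\eps$-stationary point of $f$ with $\tilde{\Oh}(\eps^{-2.5})$ gradients \cite{LJJb}. Single-loop methods \cite{LJJa,Lu,ZXSL} are easier to implement. One of the simplest is the alternating gradient projection (AGP) algorithm of Xu, Zhang, Xu and Lan \cite{XZXL}. Their main result \cite[Theorems 3.1, 3.2, 4.1 and 4.2]{XZXL} bounds its iteration count by $\Oh(\eps^{-2})$ under strong concavity in $y$ or strong convexity in $x$, and by $\Oh(\eps^{-4})$ under concavity or convexity alone. The proof compares the optimality conditions of consecutive iterations and uses co-coercivity of the gradient. Each of the four settings has its own potential function and its own pair of lemmas.

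Other proofs of parts of this result go through the value function $\Phi(x)=\max_{y\in\Y}f(x,y)$. Under strong concavity, the usual route shows that the best response $y^*(x)$ is Lipschitz and that $\Phi$ has a Lipschitz gradient, and then solves a recursion for $\|y_k-y^*(x_k)\|^2$ \cite{LJJa,BB,CT}. Tapia-Riera, Castera and Papadakis \cite{TCP} recently shortened this route for $\X=\mathbb{R}^n$, keeping these three ingredients. For unconstrained problems, Yang et al.\ \cite{YKH,YOLH} use the smoothness of $\Phi$ together with potentials of the form $\Phi+s(\Phi-f)$.

The closest work to ours is that of Li, Nagarajan, Pan and Zhang \cite{LNPZ}. They use the potential $2\Phi-f$ of the regularized problem, within a framework that also covers smoothed methods. They reprove the $\Oh(\eps^{-4})$ bound in the nonconvex-concave setting and show that it is tight. Their complexity theorem is stated for a constant regularization of order $\eps$, and their stepsize conditions \cite[Condition 3.1]{LNPZ} exclude the schedule of \cite{XZXL}. Table~\ref{tab} compares these analyses.

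\medskip
\noindent\textbf{Contributions.} We prove the four theorems of \cite{XZXL} from a single estimate, Lemma~\ref{lem:key}. The potential function is the one in \cite{LNPZ}, up to an additive term. The simplification is in how it is used, and rests on three observations.
\begin{enumerate}
\item One maximizer per iteration is enough. If the old and the new objective are both evaluated at the \emph{new} maximizer $y^*$, the only error is a multiple of $\|x_{k+1}-x_k\|\,\|y^*-y_k\|$. No regularity of $\Phi$ or of the best response is needed.
\item Testing the projection inequality at one point of the segment $[y_k,y^*]$ shows that the ascent step gains a multiple of $\|y^*-y_k\|^2$. This absorbs the error within the same iteration, so there is no recursion to solve.
\item Read half an iteration later, a run of AGP on $f$ is a run of AGP on $-f$ with the players exchanged. The convex-nonconcave theorems therefore follow from the same lemma.
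\end{enumerate}
The devices in the first two items are classical. Bounding a perturbation by the Lipschitz constant of a difference of objectives is standard in sensitivity analysis \cite{BS}, and testing along the segment to the optimizer is used by Nesterov \cite{Nes}. The symmetry between the two problem classes is noted in \cite{XZXL}, where they are nevertheless analyzed separately.

The algorithm and the rates are those of \cite{XZXL}. After each theorem we check that the hypotheses of \cite{XZXL} imply ours. Appendix~\ref{app}, which the proofs do not use, shows that our constants are no larger once the starting index and additive constants in \cite{XZXL} are corrected.

\begin{table}[ht]
\centering\small
\caption{Analyses of alternating gradient steps for \eqref{P}.}\label{tab}
\smallskip
\begin{tabular}{l|l|l}
\hline
Analysis & Settings & Quantities tracked\\
\hline
Xu et al.\ \cite{XZXL} & all four, and block-wise & four two-step potentials\\
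Tapia-Riera et al.\ \cite{TCP} & strongly concave, $\X=\mathbb{R}^n$ & $\Phi$ and $\|y_k-y^*(x_k)\|^2$\\
Yang et al.\ \cite{YOLH} & Polyak-{\L}ojasiewicz, unconstrained & $\Phi+s(\Phi-f)$\\
Li et al.\ \cite{LNPZ} & concave, other stepsize conditions & $2\Phi-f$\\
This paper & all four, and block-wise & $2\Phi-f$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:alg} recalls the algorithm and reduces its complexity to a bound on step lengths. Sections~\ref{sec:ncc} and~\ref{sec:cnc} treat the concave and the convex settings. Section~\ref{sec:block} covers block-wise nonsmooth problems, and Section~\ref{sec:end} concludes.

\medskip
\noindent\textbf{Notation.} Norms are Euclidean and $\Pj_\X,\Pj_\Y$ are the projections onto $\X,\Y$. To avoid trivial cases, neither set is a single point. Their diameters are $\sigma_x,\sigma_y$, and $R_x=\max_\X\|x\|$, $R_y=\max_\Y\|y\|$. The minimum and maximum of $f$ on $\X\times\Y$ are $\underline f$ and $\bar f$. A function $\varphi$ is $\mu$-strongly concave if $\varphi+\frac\mu2\|\cdot\|^2$ is concave, and we allow $\mu=0$. Strong convexity is defined likewise.

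We use three textbook facts on a closed convex set. First, the projection is nonexpansive and satisfies $\langle z-\Pj z,w-\Pj z\rangle\le0$ for all $w$ in the set. Second, a function with an $L$-Lipschitz gradient differs at $w$ from its linearization at $z$ by at most $\frac L2\|w-z\|^2$. Third, a $\mu$-strongly concave $\varphi$ with maximizer $y^*$ satisfies $\varphi(y^*)-\varphi(y)\ge\frac\mu2\|y-y^*\|^2$.

\section{The Alternating Gradient Projection Algorithm for \eqref{P}}\label{sec:alg}

Given $\beta_k,\gamma_k>0$ and $b_k,c_k\ge0$, put $f_k(x,y)=f(x,y)+\frac{b_k}2\|x\|^2-\frac{c_k}2\|y\|^2$. Starting from $(x_1,y_1)\in\X\times\Y$, AGP computes, for $k=1,2,\dots$,
\begin{align}
x_{k+1}&=\Pj_\X\big(x_k-\tfrac1{\beta_k}\nabla_xf_k(x_k,y_k)\big),\label{xstep}\\
y_{k+1}&=\Pj_\Y\big(y_k+\tfrac1{\gamma_k}\nabla_yf_k(x_{k+1},y_k)\big).\label{ystep}
\end{align}
We write $u_k=\|x_{k+1}-x_k\|$ and $v_k=\|y_{k+1}-y_k\|$ for the step lengths. The next definition and assumption come from \cite{XZXL}. The assumption is in force throughout.

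\begin{defi}\label{def:gap}
The stationarity gap at iteration $k$ is
\[
\nabla G_k=\begin{bmatrix}\beta_k\big(x_k-\Pj_\X(x_k-\frac1{\beta_k}\nabla_xf(x_k,y_k))\big)\\[3pt]
\gamma_k\big(y_k-\Pj_\Y(y_k+\frac1{\gamma_k}\nabla_yf(x_k,y_k))\big)\end{bmatrix}.
\]
For $\eps>0$, let $T(\eps)=\min\{k:\|\nabla G_k\|\le\eps\}$.
\end{defi}

\begin{ass}
There are positive constants $L_{11},L_{12},L_{21},L_{22}$ such that, on $\X\times\Y$, the map $\nabla_xf$ is $L_{11}$-Lipschitz in $x$ and $L_{21}$-Lipschitz in $y$, and the map $\nabla_yf$ is $L_{12}$-Lipschitz in $x$ and $L_{22}$-Lipschitz in $y$.
\end{ass}

The first lemma is the usual progress estimate for a projected gradient step.

\begin{lem}\label{lem:step}
If $b_k=0$, then $f(x_k,y_k)-f(x_{k+1},y_k)\ge(\beta_k-\frac{L_{11}}2)u_k^2$. If $c_k=0$, then $f(x_{k+1},y_{k+1})-f(x_{k+1},y_k)\ge(\gamma_k-\frac{L_{22}}2)v_k^2$.
\end{lem}

\begin{proof}
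The projection inequality gives $\langle\nabla_xf(x_k,y_k),x_k-x_{k+1}\rangle\ge\beta_ku_k^2$, and the linearization error is at most $\frac{L_{11}}2u_k^2$. The second claim is symmetric.
\end{proof}

The second lemma turns a bound on the step lengths into a bound on $T(\eps)$.

\begin{lem}\label{lem:count}
Suppose that $\sum_{k\ge j}(A_ku_k^2+B_kv_k^2)\le S$, where $j\ge1$ and $A_k,B_k>0$. Put $M_k=\max\{(\beta_k^2+2L_{12}^2)/A_k,\ 2\gamma_k^2/B_k\}$.
\begin{itemize}
\item[(i)] If $b_k=c_k=0$ and $M_k\le M$ for $k\ge j$, then $T(\eps)\le j+MS/\eps^2$.
\item[(ii)] If $b_kR_x+c_kR_y\le Ck^{-1/4}$ and $M_k\le M\sqrt k$ for $k\ge j$, then
\[
T(\eps)\le\Big(\sqrt j+\frac{4C^2+2MS}{\eps^2}\Big)^2.
\]
\end{itemize}
\end{lem}

\begin{proof}
Since projections are nonexpansive, the two components of $\nabla G_k$ have norms at most $\beta_ku_k+b_kR_x$ and $\gamma_kv_k+L_{12}u_k+c_kR_y$. Hence
\[
\|\nabla G_k\|\le\sqrt{M_k(A_ku_k^2+B_kv_k^2)}+b_kR_x+c_kR_y .
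\]
In case (i), each $k$ with $j\le k<T(\eps)$ contributes at least $\eps^2/M$ to the sum, which proves the claim.

In case (ii), let $K=\max\{j,\lceil(2C/\eps)^4\rceil\}$. Each $k$ with $K\le k<T(\eps)$ has $Ck^{-1/4}\le\eps/2$, so it contributes at least $\eps^2/(4M\sqrt k)\ge\eps^2(\sqrt{k+1}-\sqrt k)/(2M)$. Therefore $\sqrt{T(\eps)}\le\sqrt K+2MS/\eps^2$. Finally, $\sqrt K\le\sqrt j+4C^2/\eps^2$.
\end{proof}

\section{Complexity Analysis for Nonconvex-Concave Problems}\label{sec:ncc}

In this section $f(x,\cdot)$ is $\mu$-strongly concave for every $x\in\X$, where $0\le\mu\le L_{22}$. The parameters satisfy
\begin{equation}\label{par}
b_k=0,\qquad \gamma_k=\gamma\ge L_{22},\qquad c_{k+1}\le c_k,\qquad 0<\mu_k:=\mu+c_k\le\gamma .
\end{equation}
The following lemma is the core of the paper. It does not depend on how the points $x_k$ are produced.

\begin{lem}\label{lem:key}
Assume \eqref{par}. Let $y_1\in\Y$ and $x_2,x_3,\ldots\in\X$ be arbitrary, and define $y_2,y_3,\dots$ by \eqref{ystep}. For $\lambda\in(0,1]$ put
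\[
\delta_k=f(x_k,y_k)-f(x_{k+1},y_k),\qquad P_k=\frac{2\gamma L_{12}^2}{\lambda\mu_k^2},\qquad Q_k=\gamma-\frac{\lambda\gamma+L_{22}+c_k}2 .
\]
Then, for every $N\ge2$,
\begin{equation}\label{key}
\sum_{k=2}^N\big(\delta_k-P_ku_k^2+Q_kv_k^2\big)\le f(x_2,y_2)-\underline f+2\gamma\sigma_y^2+c_1R_y^2 .
\end{equation}
\end{lem}

\begin{proof}
For $k\ge2$ define
\[
V_k=2\max_{y\in\Y}f_k(x_k,y)-f_k(x_k,y_k)+c_kR_y^2 ,
\]
so that $V_k\ge f_k(x_k,y_k)+c_kR_y^2\ge\underline f$. Fix $k\ge1$. Let $y^*$ maximize $\varphi:=f_k(x_{k+1},\cdot)$ on $\Y$, and put $r=\|y^*-y_k\|$ and $a=\varphi(y_{k+1})-\varphi(y_k)$.

\emph{Step 1: evaluate both potentials at $y^*$.} Since $0\le f_{k+1}-f_k\le\frac12(c_k-c_{k+1})R_y^2$,
\begin{equation}\label{Vnext}
V_{k+1}\le2\varphi(y^*)-\varphi(y_{k+1})+c_kR_y^2 .
\end{equation}
For $k\ge2$, bound the maximum in $V_k$ from below by the value at $y^*$. The function $f(x_k,\cdot)-f(x_{k+1},\cdot)$ equals $\delta_k$ at $y_k$, and its gradient has norm at most $L_{12}u_k$. Thus
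\begin{equation}\label{Vdiff}
V_k-V_{k+1}\ge2\big[f(x_k,y^*)-f(x_{k+1},y^*)\big]-\delta_k+a\ge\delta_k+a-2L_{12}u_kr .
\end{equation}

\emph{Step 2: bound the ascent $a$ from below.} Let $\psi(y)=\langle\nabla\varphi(y_k),y-y_k\rangle$. For $y\in\Y$, strong concavity, smoothness and the projection inequality give
\begin{gather}
\tfrac{\mu_k}2\|y-y_k\|^2\le\psi(y)-\big[\varphi(y)-\varphi(y_k)\big]\le\tfrac{L_{22}+c_k}2\|y-y_k\|^2,\label{model}\\
\psi(y_{k+1})\ge\psi(y)+\gamma\langle y_{k+1}-y_k,\,y_{k+1}-y\rangle.\label{opt}
\end{gather}
Take $y=y_k+t(y^*-y_k)$ with $t\in[0,1]$ in \eqref{opt}, and use the upper bound in \eqref{model} at $y_{k+1}$. As $\psi(y)\ge t\psi(y^*)$, we obtain
\begin{equation}\label{ascent}
a\ge t\big(\psi(y^*)-\gamma v_kr\big)+\big(\gamma-\tfrac{L_{22}+c_k}2\big)v_k^2 .
\end{equation}
The lower bound in \eqref{model} and the optimality of $y^*$ give
\begin{equation}\label{growth}
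\psi(y^*)\ge\varphi(y^*)-\varphi(y_k)+\tfrac{\mu_k}2r^2\ge\mu_kr^2 .
\end{equation}

\emph{Step 3: choose $t$.} For $k\ge2$ take $t=\lambda\mu_k/\gamma$. By \eqref{Vdiff}, \eqref{ascent} and \eqref{growth},
\[
V_k-V_{k+1}\ge\delta_k+\big(\gamma-\tfrac{L_{22}+c_k}2\big)v_k^2+\tfrac{\lambda\mu_k^2}{\gamma}r^2-\lambda\mu_kv_kr-2L_{12}u_kr\ge\delta_k-P_ku_k^2+Q_kv_k^2 .
\]
The last step uses $\lambda\mu_kv_kr\le\frac{\lambda\mu_k^2}{2\gamma}r^2+\frac{\lambda\gamma}2v_k^2$ and $2L_{12}u_kr\le\frac{\lambda\mu_k^2}{2\gamma}r^2+P_ku_k^2$. So the sum in \eqref{key} is at most $V_2-\underline f$.

For $k=1$ take $t=1$. Since $L_{22}+c_1\le2\gamma$, \eqref{ascent} and \eqref{growth} give $\varphi(y^*)\le\varphi(y_2)+\gamma\sigma_y^2$. Then \eqref{Vnext} gives $V_2\le f(x_2,y_2)+2\gamma\sigma_y^2+c_1R_y^2$.
\end{proof}

\subsection{Strongly Concave Setting}

\begin{thm}\label{thm:sc}
Let $\mu>0$, and run AGP with $b_k=c_k=0$, $\beta_k=\beta$ and $\gamma_k=\gamma$. Suppose that $\gamma>L_{22}$ and $A:=\beta-L_{11}/2-2\gamma L_{12}^2/\mu^2>0$. Then $T(\eps)\le2+MD/\eps^2$, where
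\[
M=\max\Big\{\frac{\beta^2+2L_{12}^2}{A},\frac{4\gamma^2}{\gamma-L_{22}}\Big\},\qquad D=f(x_2,y_2)-\underline f+2\gamma\sigma_y^2 .
\]
\end{thm}

\begin{proof}
Lemmas~\ref{lem:step} and~\ref{lem:key} with $\lambda=1$ give $\sum_{k\ge2}\big(Au_k^2+\frac{\gamma-L_{22}}2v_k^2\big)\le D$. Apply Lemma~\ref{lem:count}(i).
\end{proof}

Theorem 3.1 of \cite{XZXL}, in which $\eta=\beta$ and $\rho=1/\gamma$, assumes
\begin{equation}\label{orig}
\beta>L_{11},\qquad\beta>L_{12}^2/\gamma+4\gamma L_{12}^2/\mu^2,\qquad\gamma\ge4L_{22}^2/\mu .
\end{equation}
These conditions imply $A>0$ and $\gamma\ge4L_{22}$, so Theorem~\ref{thm:sc} applies.

\subsection{General Concave Setting}

\begin{thm}\label{thm:c}
Let $\mu=0$, and run AGP with $b_k=0$, $\gamma_k=\gamma\ge10L_{22}$ and $c_k=\frac{19}{20}\gamma k^{-1/4}$. Suppose that $A_k:=\beta_k-L_{11}/2-16\gamma L_{12}^2/c_k^2>0$ for $k\ge2$, and that
\[
M:=\max\Big\{3\gamma,\ \sup_{k\ge2}\frac{\beta_k^2+2L_{12}^2}{A_k\sqrt k}\Big\}<\infty .
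\]
Then $T(\eps)\le(\sqrt2+2MD/\eps^2)^2$, where $D=f(x_2,y_2)-\underline f+11\gamma R_y^2$.
\end{thm}

\begin{proof}
Take $\lambda=1/8$. Since $\sigma_y\le2R_y$ and $c_1\le\gamma$, Lemmas~\ref{lem:step} and~\ref{lem:key} give
\[
\sum_{k\ge2}(A_ku_k^2+Q_kv_k^2)\le S:=D-2\gamma R_y^2 .
\]
For $k\ge2$ we have $c_k\le0.8\gamma$, so $Q_k\ge0.48\gamma$ and $2\gamma^2/Q_k\le3\gamma\sqrt k$. Apply Lemma~\ref{lem:count}(ii) with $j=2$ and $C=\gamma R_y$. Since $M\ge\gamma$, we have $4C^2+2MS\le2MD$.
\end{proof}

Theorem 3.2 of \cite{XZXL} uses the same $\gamma=1/\bar\rho$ and $c_k$, together with
\[
\beta_k=\bar\eta+\bar\beta_k,\qquad\bar\beta_k=L_{12}^2/\gamma+16\tau\gamma L_{12}^2/c_k^2-2\bar\eta .
\]
Its hypothesis on $\tau$ says exactly that $\tau>2$ and $\bar\beta_1>L_{11}$. Hence
\[
A_k\ge\bar\eta+\bar\beta_k/2-16\gamma L_{12}^2/c_k^2\ge\alpha_k:=8(\tau-2)\gamma L_{12}^2/c_k^2=\alpha_1\sqrt k .
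\]
As $\beta_k/\sqrt k$ is bounded, $M$ is finite and $T(\eps)=\Oh(\eps^{-4})$.

\section{Complexity Analysis for Convex-Nonconcave Problems}\label{sec:cnc}

Now let $f(\cdot,y)$ be $\theta$-strongly convex for every $y\in\Y$, where $0\le\theta\le L_{11}$. We apply Lemma~\ref{lem:key} to the same run of AGP, grouping its iterates as $(y_{k-1},x_k)$ instead of $(x_k,y_k)$.

\begin{lem}\label{lem:swap}
Run AGP with $c_k=0$, $\beta_k=\beta\ge L_{11}$, $b_{k+1}\le b_k$ and $0<\theta+b_k\le\beta$. For $\lambda\in(0,1]$ put
\[
\hat P_k=\frac{2\beta L_{21}^2}{\lambda(\theta+b_k)^2},\qquad\hat Q_k=\beta-\frac{\lambda\beta+L_{11}+b_k}2 .
\]
Then, for every $N\ge2$,
\[
\sum_{k=2}^N\hat Q_ku_k^2+\sum_{k=2}^{N-1}\big(\gamma_k-\tfrac{L_{22}}2-\hat P_{k+1}\big)v_k^2\le\bar f-f(x_2,y_2)+\hat P_2v_1^2+2\beta\sigma_x^2+b_1R_x^2 .
\]
\end{lem}

\begin{proof}
Define $f'(y,x)=-f(x,y)$ on $\Y\times\X$. Put $x'_k=y_{k-1}$ for $k\ge2$ and $y'_k=x_k$ for $k\ge1$. Then \eqref{xstep} is the update \eqref{ystep} for $f'$ and $(x'_k,y'_k)$, with $(\beta,b_k,\theta,L_{11},L_{21})$ in place of $(\gamma,c_k,\mu,L_{22},L_{12})$. Lemma~\ref{lem:key} gives
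\[
\sum_{k=2}^N\big(f(x_k,y_k)-f(x_k,y_{k-1})-\hat P_kv_{k-1}^2+\hat Q_ku_k^2\big)\le\bar f-f(x_2,y_1)+2\beta\sigma_x^2+b_1R_x^2 .
\]
Move $f(x_2,y_2)-f(x_2,y_1)-\hat P_2v_1^2$ to the right, and apply Lemma~\ref{lem:step} to the terms with $k\ge3$.
\end{proof}

\subsection{Strongly Convex Setting}

\begin{thm}\label{thm:scx}
Let $\theta>0$, and run AGP with $b_k=c_k=0$, $\beta_k=\beta$ and $\gamma_k=\gamma$. Suppose that $\beta>L_{11}$ and $B:=\gamma-L_{22}/2-2\beta L_{21}^2/\theta^2>0$. Then $T(\eps)\le2+MD/\eps^2$, where
\[
M=\max\Big\{\frac{2(\beta^2+2L_{12}^2)}{\beta-L_{11}},\frac{2\gamma^2}{B}\Big\},\qquad D=\bar f-f(x_2,y_2)+\frac{2\beta L_{21}^2}{\theta^2}v_1^2+2\beta\sigma_x^2 .
\]
\end{thm}

\begin{proof}
Lemma~\ref{lem:swap} with $\lambda=1$ gives $\sum_{k\ge2}\big(\frac{\beta-L_{11}}2u_k^2+Bv_k^2\big)\le D$. Apply Lemma~\ref{lem:count}(i).
\end{proof}

Theorem 4.1 of \cite{XZXL}, in which $\zeta=1/\beta$ and $\nu=\gamma$, assumes $\gamma>L_{22}$, $\gamma>L_{21}^2/\beta+4\beta L_{21}^2/\theta^2$ and $\beta\ge4L_{11}^2/\theta$. These conditions imply $B>0$ and $\beta\ge4L_{11}$.

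\subsection{General Convex Setting}

\begin{thm}\label{thm:cx}
Let $\theta=0$, and run AGP with $c_k=0$, $\beta_k=\beta\ge10L_{11}$ and $b_k=\frac{19}{20}\beta k^{-1/4}$. Suppose that $B_k:=\gamma_k-L_{22}/2-16\beta L_{21}^2/b_{k+1}^2>0$ for $k\ge2$, and that
\[
M:=\max\Big\{\frac{6(\beta^2+2L_{12}^2)}{5\beta},\ \sup_{k\ge2}\frac{2\gamma_k^2}{B_k\sqrt k}\Big\}<\infty .
\]
Then $T(\eps)\le(2+2MD/\eps^2)^2$, where $D=\bar f-f(x_2,y_2)+16\beta L_{21}^2v_1^2/b_2^2+11\beta R_x^2$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:swap} with $\lambda=1/8$ gives $\sum_{k\ge2}(\hat Q_ku_k^2+B_kv_k^2)\le S:=D-2\beta R_x^2$. As before, $\hat Q_k\ge0.48\beta$ for $k\ge2$, so $(\beta^2+2L_{12}^2)/\hat Q_k\le M\sqrt k$ for $k\ge4$. Apply Lemma~\ref{lem:count}(ii) with $j=4$ and $C=\beta R_x$. Since $M\ge\beta$, we have $4C^2+2MS\le2MD$.
\end{proof}

Theorem 4.2 of \cite{XZXL} uses the same $\beta=1/\bar\zeta$ and $b_k$, together with
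\[
\gamma_k=\bar\nu+\bar\gamma_k,\qquad\bar\gamma_k=L_{21}^2/\beta+16\tau\beta L_{21}^2/b_{k+1}^2-2\bar\nu .
\]
Its hypothesis on $\tau$ ensures $\tau>2$ and $\bar\gamma_k>L_{22}$. Hence $B_k\ge p_k:=8(\tau-2)\beta L_{21}^2/b_{k+1}^2=p_0\sqrt{k+1}$. As $\gamma_k/\sqrt k$ is bounded, $M$ is finite and $T(\eps)=\Oh(\eps^{-4})$.

\section{Block-wise Nonsmooth Problems}\label{sec:block}

Let $\X=\X_1\times\dots\times\X_{K_1}$ and $\Y=\Y_1\times\dots\times\Y_{K_2}$, and replace the objective by
\[
l(x,y)=f(x,y)+\sum_{i=1}^{K_1}h_i(x^{(i)})-\sum_{j=1}^{K_2}g_j(y^{(j)}),
\]
where the $h_i$ and $g_j$ are convex and continuous. The block alternating proximal gradient (BAPG) algorithm of \cite{XZXL} updates $x^{(1)},\dots,x^{(K_1)},y^{(1)},\dots,y^{(K_2)}$ in this order. Each block takes the step \eqref{xstep} or \eqref{ystep}, with the partial gradient of $f_k$ evaluated at the latest values of all blocks. The projection is replaced by the proximal map
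\[
z\mapsto\arg\min_{w\in\X_i}\big\{h_i(w)+\tfrac{\beta_k}2\|w-z\|^2\big\}\quad\text{or}\quad z\mapsto\arg\min_{w\in\Y_j}\big\{g_j(w)+\tfrac{\gamma_k}2\|w-z\|^2\big\}.
\]
The gap and $T(\eps)$ are defined as in Definition~\ref{def:gap}, block by block with these maps.

\begin{thm}\label{thm:block}
If $K_2=1$, then Theorems~\ref{thm:sc} and~\ref{thm:c} hold for BAPG. If $K_1=1$, then so do Theorems~\ref{thm:scx} and~\ref{thm:cx}. In $D$, the function $f$ is replaced by $l$. In the numerators of $M$, the parameters $\beta_k$ and $\gamma_k$ are replaced by $\beta_k+\sqrt{K_1-1}\,L_{11}$ and $\gamma_k+\sqrt{K_2-1}\,L_{22}$.
\end{thm}

\begin{proof}
It suffices to check the four lemmas.

For Lemma~\ref{lem:step}, the optimality condition of the proximal step and the linearization bound show that updating $x^{(i)}$ lowers $l$ by at least $(\beta_k-\frac{L_{11}}2)\|x^{(i)}_{k+1}-x^{(i)}_k\|^2$. Sum over $i$, and argue likewise for $y$.

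For Lemma~\ref{lem:count}, proximal maps are nonexpansive. The partial gradient used for $x^{(i)}$ differs from its value at $(x_k,y_k)$ by at most $L_{11}u_k$, and not at all if $i=1$. The one used for $y^{(j)}$ differs from its value at $(x_{k+1},y_k)$ by at most $L_{22}v_k$, and not at all if $j=1$. So the bounds on the two components of the gap grow by at most $\sqrt{K_1-1}\,L_{11}u_k$ and $\sqrt{K_2-1}\,L_{22}v_k$.

For Lemma~\ref{lem:key} with $K_2=1$, replace $f$ by $l$ in $\delta_k$, $V_k$, $\varphi$ and $\underline f$, and take
\[
\psi(y)=\langle\nabla_yf_k(x_{k+1},y_k),y-y_k\rangle-g_1(y)+g_1(y_k).
\]
The function $l(x_k,\cdot)-l(x_{k+1},\cdot)$ differs from $f(x_k,\cdot)-f(x_{k+1},\cdot)$ by a constant, so Step 1 is unchanged. The term $g_1$ cancels in \eqref{model}, and \eqref{opt} is the optimality condition of the proximal step. Since $\psi$ is concave and $\psi(y_k)=0$, we still have $\psi(y_k+t(y^*-y_k))\ge t\psi(y^*)$. Thus Steps 2 and 3 are unchanged.

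When $K_1=1$, Lemma~\ref{lem:swap} follows by the same exchange of players.
\end{proof}

The parameter choices in \cite[Theorems 5.1--5.4]{XZXL} satisfy the conditions checked after our four theorems. Theorem~\ref{thm:block} therefore gives their $\Oh(\eps^{-2})$ and $\Oh(\eps^{-4})$ rates.

\section{Conclusions and Discussion}\label{sec:end}

The complexity theory of AGP and BAPG reduces to Lemma~\ref{lem:key}, whose proof looks at one iteration and one maximizer at a time. The lemma places no condition on the moves of the nonconvex player. This is why exchanging the players and updating by blocks need no further estimates of that kind. It also places no condition on how fast the regularization decreases. The rate $k^{-1/4}$ enters only when the iterations are counted.

\appendix
\section{Comparison with the Constants of Xu et al.}\label{app}

This appendix uses the symbols $F_k,\underline F,d_1,d_2,d_3,\bar d_1$ and $\hat F_k,\overline F,\hat d_1,\hat d_3,\hat d_4,\hat D_1$ of \cite{XZXL}, under the hypotheses stated there. The bounds printed in its Theorems 3.1, 4.1, 3.2 and 4.2 are, in this order,
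\[
\frac{F_1-\underline F}{d_1\eps^2},\qquad\frac{\overline F-\hat F_1}{\hat d_1\eps^2},\qquad\Big(1+\frac{4\alpha_1d_2d_3}{\eps^2}\Big)^2,\qquad\Big(2+\frac{4p_0\hat d_3\hat d_4}{\eps^2}\Big)^2 .
\]
The last two appear inside a maximum with a further $\Oh(\eps^{-4})$ term, which we do not need. We show that our four bounds are at most
\[
2+\frac{F_2-\underline F}{d_1\eps^2},\qquad2+\frac{\overline F-\hat F_2}{\hat d_1\eps^2},\qquad\Big(\sqrt2+\frac{4\alpha_1d_2d_3}{\eps^2}\Big)^2,\qquad\Big(2+\frac{4p_0\hat d_3\hat d_4}{\eps^2}\Big)^2 .
\]

\noindent\textbf{The starting index and the additive constants.} The quantities $F_1$ and $\hat F_1$ involve an iterate with index $0$, which AGP does not define. Choosing it arbitrarily does not work. Take $f=xy+2y-y^2/2$ on $[0,N]\times[0,1]$ with $N\ge\gamma$, and start at $(N,0)$. Then $y_k=1$ for $k\ge2$, and $x_k$ decreases by $1/\beta$ per step, so $T(1/2)\ge\beta N$. Yet $F_1-\underline F$ is independent of $N$ for every $y_0\in\Y$.

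The additive constants account for starting at index $2$, and they cannot be lowered in Theorems~\ref{thm:sc} and~\ref{thm:c}. Take $f=x-y^2/2$ on $[0,1/\beta_1]\times[-s,s]$, and start at $(1/\beta_1,0)$. Then $T(1/2)=2$, while $F_2-\underline F$, $d_2$ and the omitted term all tend to $0$ with $s$.

\medskip
\noindent\textbf{Theorems~\ref{thm:sc} and~\ref{thm:scx}.} Put $E=\mu+\frac{7\gamma}2-\frac{L_{22}^2}{2\gamma}-\frac{2L_{22}^2}\mu$. By definition,
\begin{gather*}
F_2-\underline F=f(x_2,y_2)-\underline f+\big(\tfrac{2\gamma^2}\mu-E\big)v_1^2+E\sigma_y^2,\\
d_1=\frac{\min\big\{\frac\beta2-\frac{L_{12}^2}{2\gamma}-\frac{2\gamma L_{12}^2}{\mu^2},\ \frac{\gamma+3\mu}2-\frac{L_{22}^2}{2\gamma}-\frac{2L_{22}^2}\mu\big\}}{\max\{\beta^2+2L_{12}^2,\ 2\gamma^2\}} .
\end{gather*}
From \eqref{orig} and $\mu\le L_{22}$ we get $3\gamma\le E\le4\gamma\le2\gamma^2/\mu$, so $D\le F_2-\underline F$. The two entries of the minimum are at most $A$ and $(\gamma-L_{22})/2$, so $M\le1/d_1$.

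In the strongly convex case the numerator of $\hat d_1$ is obtained by exchanging the players, and the denominator is the same. The expression $\overline F-\hat F_2$ is obtained by the same exchange, with the extra term $(\frac{L_{21}^2}{2\beta}+\frac{2\beta L_{21}^2}{\theta^2})v_1^2$. Hence $M\le1/\hat d_1$ and $D\le\overline F-\hat F_2$.

\medskip
\noindent\textbf{Theorems~\ref{thm:c} and~\ref{thm:cx}.} By definition,
\begin{align*}
d_2={}&f(x_2,y_2)-\underline f+\big(\tfrac{8\gamma^2}{c_2}-\tfrac{15\gamma}2\big)v_1^2\\
&-\big(8(2^{1/4}-1)+\tfrac{19}{40}\big)\gamma\|y_2\|^2+\big(2^{17/4}+15+\tfrac{19}{20}\big)\gamma R_y^2 ,
\end{align*}
so $d_2\ge f(x_2,y_2)-\underline f+32\gamma R_y^2\ge D$. Moreover,
\[
d_3=\max\Big\{\bar d_1,\frac{20\gamma}{9\sqrt2\,\alpha_1}\Big\},\qquad\bar d_1=\frac{8\tau^2}{(\tau-2)^2}+\frac{2(L_{12}^2/\gamma-\bar\eta)^2+2L_{12}^2}{\alpha_1^2}.
\]
Since $\beta_k=\frac{2\tau}{\tau-2}\alpha_k+L_{12}^2/\gamma-\bar\eta$, we have $\beta_k^2+2L_{12}^2\le\bar d_1\alpha_k^2$. With $A_k\ge\alpha_k$ and $3\le40/(9\sqrt2)$, this gives $M\le2\alpha_1d_3$.

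In the convex case, $\hat d_3$ is obtained from $d_2$ by exchanging the players and adding $(\frac{L_{21}^2}{2\beta}+\frac{16\beta L_{21}^2}{b_2^2})v_1^2$. Hence $\hat d_3\ge D$. Also
\[
\hat d_4=\max\Big\{\hat D_1,\frac{10(\beta^2+2L_{12}^2)}{9\sqrt3\,\beta p_0}\Big\},\qquad\hat D_1=\frac{16\tau^2}{(\tau-2)^2}+\frac{4(L_{21}^2/\beta-\bar\nu)^2}{p_0^2}.
\]
Here we take $\hat d_4$ from the proof in \cite{XZXL}; the statement there prints $L_{21}$ for $L_{12}$. Since $\gamma_k=\frac{2\tau}{\tau-2}p_k+L_{21}^2/\beta-\bar\nu$, we have $2\gamma_k^2\le\hat D_1p_k^2$. With $B_k\ge p_k$, $p_k\le2p_0\sqrt k$ and $6/5\le20/(9\sqrt3)$, this gives $M\le2p_0\hat d_4$.

\end{document}
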